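# Order Scheduling with Setup Times: Hardness for Two Families and an Approximation Scheme for Minor-Free Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In order scheduling with setup times, a job consists of operations from several families and is finished only when all of them are. A machine pays a setup each time it turns to another family, and the objective is the total weighted completion time. For one machine and a constant number of families, Mäcker, Meyer auf der Heide and Pukrop gave a $(1+\sqrt2)$-approximation and asked whether this case is NP-hard.

We settle both its complexity and its approximability. The problem is strongly NP-hard on one machine with two families, unit setup times and unit weights. It has a polynomial-time approximation scheme for every constant number of families. More generally, it has one whenever the job–family incidence graph excludes a fixed minor, even with release dates and with the number of identical machines given in the input.

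## 1 Introduction

A customer who orders several products is served only when the last of them is ready. This favors schedules that keep the operations of an order together. If a machine must be prepared anew for each kind of product, there is also a reason to keep operations of the same kind together. Order scheduling with setup times is the problem of reconciling these two groupings [10, 13].

Mäcker, Meyer auf der Heide and Pukrop [15] studied its approximability on one machine. They obtained the factor $2(1+\sqrt2)$ in general and ruled out factors below $2$ under a variant of the Unique Games Conjecture. Their lower bound needs an unbounded number $K$ of families. For constant $K$, the situation of a producer with a fixed catalogue, they obtained the factor $1+\sqrt2$ and left open whether an exact polynomial-time algorithm exists.

This raises two questions. How hard is the problem when there are few families? When there are many, which patterns of sharing between jobs prevent a good approximation?

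### 1.1 Contribution & Results

In Section 4 we answer the open question of [15]. **The single-machine problem is strongly NP-hard for two families**, even if all weights and setup times are $1$ and every job has at most two operations (Theorem 1). Neither occurrence of "two" can be lowered unless P = NP. One family is handled by Smith's rule [19], and single-operation jobs with constant $K$ by the algorithm of Monma and Potts [16].

The remaining sections concern the *incidence graph*, which joins each job to the families it uses. **If this graph excludes a fixed minor, the problem has a polynomial-time approximation scheme (PTAS)** (Theorem 4). The scheme is deterministic and allows release dates and any number of identical machines. It covers, for example:

- every constant number of families, where it replaces the factor $1+\sqrt2$ by $1+\varepsilon$;
- arbitrarily many families, if each job uses only one of them;
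- arbitrarily many product lines with a constant number of families each, if each job stays within one line apart from a constant number of common families;
- all planar incidence graphs.

By Theorem 1, there is no fully polynomial scheme even for $K=2$, unless P = NP. Under the conjecture used in [15], the class of all graphs is the only minor-closed class of incidence graphs without a PTAS.

The scheme is built in three steps. Section 5 reduces the problem to one with a bounded time horizon. Section 6 solves that problem for incidence graphs of bounded treewidth, which includes constant $K$. Section 7 extends the result to excluded minors.

## 2 Model

An instance has a set $\mathcal J$ of jobs, a set $\mathcal F$ of $K$ families and $m$ identical machines. A job $j$ is a nonempty set of operations and has a weight $w(j)$ and a release date $r(j)$. An operation $o$ has a length $p(o)$ and a family $f(o)$. A family $f$ has a setup time $s(f)$. All numbers are nonnegative integers. We write $p(j)=\sum_{o\in j}p(o)$, let $N$ be the number of operations, and assume $m,K\le N$.

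Each machine executes a sequence of *batches*. A batch of family $f$ is a setup of length $s(f)$ followed by one or more operations of $f$. Setups and operations cannot be interrupted, but there may be idle time between them. Consecutive batches of the same family are allowed, although they never help. The operations of a job $j$ may run simultaneously on different machines. They cannot start before $r(j)$, whereas their setups can.

In a schedule $\pi$, the completion time $C_j^\pi$ is the time at which the last operation of $j$ ends. We minimize $C^\pi=\sum_j w(j)C_j^\pi$ and denote the optimum by $C^{\mathrm{Opt}}$. In three-field notation this is $P|r_j,s_f,assembly|\sum w_jC_j$. For $m=1$ and $r\equiv0$ it is the problem $1|s_f,assembly|\sum w_jC_j$ of [15].

The *incidence graph* has vertex set $\mathcal J\cup\mathcal F$ and an edge $\{j,f\}$ whenever $j$ has an operation of family $f$. Its treewidth is at most $K$.

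Jobs of weight zero can be appended at the end. Jobs that can finish at time zero can be done first without delaying anything. We therefore assume $w(j)>0$ and $C_j^\pi\ge1$ for all $j$ and $\pi$. Feasibility is preserved when we delete jobs and the batches that become empty, delay an entire schedule, or start one schedule after another has ended on all machines.

## 3 Related Work

The single-machine model is due to Gerodimos et al. [10], who solved it in time $O(n^{K+1})$ when the processing times are agreeable. K. R. Baker [3] had earlier treated a related model with two components per job under a similar assumption. Ng et al. [17] proved strong NP-hardness of the unweighted problem when $K$ is part of the input. The version with identical machines is the fully flexible case in the survey of Leung et al. [13].

The closest work is [15]. Its algorithms solve a relaxation in which each family is set up only once and then restore the missing setups. Its lower bound rests on the hardness result of Bansal and Khot [4]. For single-operation jobs on one machine, Divakaran and Saks [7] gave a $2$-approximation for arbitrary $K$.

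Several special cases of our model have approximation schemes. Afrati et al. [1] treat single-operation jobs with release dates and no setups. Jansen et al. [11] treat the makespan with family setups, which corresponds to a single job. Correa et al. [6] treat orders without setups when the number of machines, of orders, or of operations per order is constant. Lindermayr et al. [14] give constant factors for group completion times in several machine environments without setups.

Our scheme borrows three ideas besides the customary separation of large and small items.

- Sitters [18] showed that a min-sum solution can be restarted at widely spaced, randomly shifted times at little cost. He used this for the traveling repairman problem on trees, which is closely related to family scheduling of single-operation jobs. Section 5 and Lemma 9 adapt his argument.
- The dynamic program in Lemma 7 is the one for integer programs of bounded incidence treewidth; see Ganian et al. [9].
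- Section 7 uses B. S. Baker's shifting technique [2] in the form developed by Dvořák [8].

## 4 Hardness for Two Families

We reduce from Vertex Cover [12]. There is one machine, there are no release dates, all weights are $1$, and the two families $A$ and $B$ have setup time $1$. It suffices to consider schedules without idle time in which the families of the batches alternate.

The construction forces one $A$-batch per vertex. A *selector* job can be placed before or after the jobs of this batch, and placing it before shifts all of them by one position. For each edge, one job may choose between the batches of the two endpoints. It saves cost if at least one of these batches is shifted.

### 4.1 The Construction

Let $G$ have vertices $1,\dots,q$ and edges $e=1,\dots,M$, where $M\ge1$ and edge $e$ has endpoints $u_e<v_e$. Put

$$R=2M+2,\qquad \nu=q(R+1),\qquad X=5\nu^4,\qquad Z=X^4,\qquad \Omega=(2q+2)Z,$$

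$$D_v=\sum_{u<v}\deg(u),\qquad g_e=1+(R+1)(v_e-u_e).$$

There are $\nu$ *main jobs*. A main job $j$ is described by two numbers $a_j,\tau_j\in[0,\Omega]$. It has an $A$-operation of length $a_j$, omitted if $a_j=0$, and a $B$-operation of length $2\Omega+\tau_j-a_j$.

| Job | Number | $a_j$ | $\tau_j$ |
|---|---|---|---|
| marker of vertex $v$ | $2$ | $\Omega$ | $RvX^2$ |
| selector of vertex $v$ | $1$ | $0$ | $2vX^2+(2D_v+1)X$ |
| light job of edge $e$ | $u_e+v_e-1$ | $(M+1-e)X^3$ | $0$ |
| heavy job of edge $e$ | $2q-u_e-v_e+1$ | $(M+1-e)X^3+2Rg_eX$ | $2RX$ |

Thus each edge has $2q$ jobs. We add $Z$ *tail jobs*, each consisting of one $B$-operation of length $4\Omega$. All numbers, including the number of jobs, are polynomial in $q+M$.

All operations have positive length, so the jobs complete at distinct times. For a given schedule we use the following notation.

- $i\prec j$ means that $i$ completes before $j$.
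- $\operatorname{pos}(j)\in\{1,\dots,\nu\}$ is the position of a main job among the main jobs in this order.
- $\sigma(j)$ is the number of setups before $j$ completes.
- $h(o)$ is the number of jobs that complete strictly between the end of $o$ and the completion of the job containing $o$. For the $A$-operation of $j$ we write $h_j$.

An operation $o$ contributes its length to its own job, to every job that completes later, and to $h(o)$ further jobs. Hence

$$C^\pi=\sum_jp(j)+\sum_{i\prec j}p(i)+\sum_op(o)h(o)+\sum_j\sigma(j).$$

In the second sum, two tail jobs contribute $4\Omega$, and two main jobs $i\prec j$ contribute $2\Omega+\tau_i$. A main job $i$ and a tail job contribute $p(i)$ if $i$ is first, and $4\Omega\ge p(i)+\Omega$ otherwise. So there is a number $C_0$, independent of the schedule, such that

$$C^\pi-C_0=I+\sum_{j\text{ main}}\tau_j(\nu-\operatorname{pos}(j))+\sum_op(o)h(o)+\sum_j\sigma(j).\tag{1}$$

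Here $I=0$ if the tail jobs complete last, and $I\ge\Omega$ otherwise. All terms on the right are nonnegative.

Call a schedule *regular* if the tail jobs complete last, each of them has $\sigma(j)=2q+1$, and $h(o)=0$ for all $B$-operations and all operations of markers.

**Lemma 1.** *A regular schedule satisfies*

$$C^\pi-C_0=(2q+1)Z+X^3E_3+X^2E_2+XE_1+E_0,$$

*where, writing $v(j)$ for the vertex of a marker or selector $j$,*

$$\begin{aligned}
E_3&=\sum_e(M+1-e)\sum_{j\text{ job of }e}h_j,\\
E_2&=\sum_{j\text{ marker}}Rv(j)(\nu-\operatorname{pos}(j))+\sum_{j\text{ selector}}2v(j)(\nu-\operatorname{pos}(j)),\\
E_1&=\sum_{j\text{ selector}}(2D_{v(j)}+1)(\nu-\operatorname{pos}(j))+2R\sum_e\sum_{j\text{ heavy job of }e}\bigl(\nu-\operatorname{pos}(j)+g_eh_j\bigr),\\
E_0&=\sum_{j\text{ main}}\sigma(j).
\end{aligned}$$

*Each $E_i$ is an integer in $[0,X)$. Consequently $C^\pi-C_0<\Omega$, and regular schedules are ordered by cost as their vectors $(E_3,E_2,E_1,E_0)$ are ordered lexicographically.*

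*Proof.* Substitute the table into (1). Since the tail jobs are last, $h_j\le\nu$. Moreover, $M$, $Rq$, $g_e$, $D_v+1$ and $2q+1$ are all at most $\nu$. This gives $E_3,E_2\le\nu^3$, $E_1\le4\nu^4$ and $E_0\le\nu^2$. The four terms involving the $E_i$ therefore sum to less than $X^4=Z$. ∎

### 4.2 Structure of Optimal Schedules

A *block* is a sequence of $R$ jobs: two markers, then two jobs of edge $1$, then two jobs of edge $2$, and so on. An *arrangement* is an ordering of the main jobs that consists of $q$ blocks, with the selectors placed anywhere outside the blocks. A schedule *realizes* an arrangement if it is regular, completes the main jobs in that order, and has $h_j=r-2$ whenever $j$ is the $r$-th job of a block and $r\ge3$.

**Lemma 2.** *Every arrangement is realized by some schedule, and every optimal schedule realizes an arrangement.*

*Proof.* Given an arrangement, process its blocks and selectors in order, followed by the tail jobs. For a block $j_1,\dots,j_R$, process the $B$-operation of $j_1$, then the $A$-operations of $j_1,\dots,j_R$, and then the $B$-operations of $j_2,\dots,j_R$. This uses one initial setup and two setups per block, and it gives the required values of $h$.

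Now consider an optimal schedule. By Lemma 1, the value (1) is below $\Omega$. So the tail jobs complete last. All $B$-operations and all operations of markers have length at least $\Omega$, so they have $h(o)=0$. All tail jobs have the same value of $\sigma$, and it is at most $2q+1$ because $\Omega=(2q+2)Z$. Every $A$-batch is followed by a $B$-setup before the first tail job completes. Hence there are at most $q$ batches of family $A$.

Consider one of them, and let $j_1\prec\dots\prec j_\ell$ be the jobs with an operation in it. If $\ell\ge2$, then $j_2$ completes after the batch ends. Otherwise its $B$-operation would precede the batch, and $j_1$ would complete between that operation and the completion of $j_2$, contradicting $h=0$. It follows that

$$h_{j_r}\ \ge\ \operatorname{pos}(j_r)-\operatorname{pos}(j_2)\ \ge\ r-2\qquad(2\le r\le\ell).\tag{2}$$

So only $j_1$ and $j_2$ can be markers. As there are $2q$ markers, there are exactly $q$ batches of family $A$, and in each of them $j_1$ and $j_2$ are markers.

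Since $h_{j_2}=0$, no job completes between the $A$-operation of $j_2$ and the completion of $j_2$. Thus $j_1$ completes during the batch. It is the only job to do so, and therefore $\operatorname{pos}(j_2)=\operatorname{pos}(j_1)+1$. The $B$-operation of $j_1$ precedes the batch. Applied to the first $A$-batch, this shows that the schedule begins with family $B$. The tail jobs therefore have $\sigma=2q+1$. So the schedule is regular, and it minimizes $E_3$ among regular schedules.

For an edge job $j$, put $\hat h_j=\operatorname{pos}(j)-\operatorname{pos}(j_2)$, where $j_2$ is the second marker of its $A$-batch. By (2), $1\le\hat h_j\le h_j$. Each value of $\hat h$ occurs at most once per batch. Write

$$E_3=\sum_{e=1}^M\ \sum_{j\text{ job of one of the edges }1,\dots,e}h_j.$$

The inner sum has $2qe$ terms, so it is at least $q(1+2+\dots+2e)$. Equality requires that these jobs have $h_j=\hat h_j$ and take each of the values $1,\dots,2e$ once in every batch. Realizations of arrangements attain equality for all $e$, and hence so does the optimal schedule. In every batch, the jobs of edge $e$ therefore have $h_j=\hat h_j\in\{2e-1,2e\}$, one job for each value. So the jobs of each batch form a block, and the schedule realizes an arrangement. ∎

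All realizations have the same $E_3$, and their values $E_2$ and $E_1$ depend only on the arrangement. Call an arrangement *sorted* if it consists of $q$ consecutive segments, where segment $v$ contains the selector of $v$ and a block with both markers of $v$, in either order.

**Lemma 3.** *An arrangement minimizes $E_2$ if and only if it is sorted.*

*Proof.* Exchanging two markers that appear in decreasing order of their vertices strictly decreases $E_2$. So in a minimizer, the $v$-th block contains the markers of $v$.

Regard this block and the selector of $v$ as two units of index $v$. The coefficients in $E_2$ of a unit with index $v$ and $k$ jobs sum to $2vk$. If this unit is immediately followed by one with index $v'$ and $k'$ jobs, exchanging the two changes $E_2$ by $2kk'(v'-v)$. Hence the indices are nondecreasing in a minimizer, and the order of two units with the same index does not matter. ∎

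### 4.3 Recovering a Vertex Cover

For a sorted arrangement, let $Y$ be the set of vertices whose selector precedes their block. Let $\operatorname{unc}(Y)$ be the number of edges with no endpoint in $Y$.

**Lemma 4.** *There is a number $c_G$, computable in polynomial time, such that for every vertex set $Y$ the minimum of $E_1$ over the sorted arrangements with this set is*

$$c_G+R\bigl(|Y|+2\operatorname{unc}(Y)\bigr).$$

*Proof.* Let $y$ be the indicator vector of $Y$. Below, "const" stands for explicit terms that depend neither on $Y$ nor on the placement of the heavy jobs.

The selector of $v$ has position $v(R+1)-Ry_v$. So the selectors contribute

$$\text{const}+R\sum_v(2D_v+1)y_v.\tag{3}$$

Fix an edge $e$. Its jobs occupy the places $(v,i)$ with $1\le v\le q$ and $i\in\{0,1\}$, where $(v,i)$ is place number $2e+1+i$ of block $v$. A job in this place has

$$\operatorname{pos}(j)=(v-1)(R+1)+2e+1+i+y_v,\qquad h_j=2e-1+i.$$

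If it is heavy, its contribution to $E_1$ is

$$\text{const}-2R\Bigl((R+1)\bigl(v-i(v_e-u_e)\bigr)+y_v\Bigr),$$

with the same constant for all places of $e$. Light jobs contribute nothing.

Call $v-i(v_e-u_e)$ the *level* of the place. Since $R+1>1$, a higher level is always better for a heavy job, whatever $y$ is. The places of level above $u_e$ are the $(v,0)$ with $v>u_e$ and the $(v,1)$ with $v>v_e$. There are $2q-u_e-v_e$ of them, so they take all heavy jobs but one. The last heavy job takes the better of the two places of level $u_e$, which are $(u_e,0)$ and $(v_e,1)$. The least contribution of $e$ is therefore

$$\text{const}-2R\Bigl(\sum_{v>u_e}y_v+\sum_{v>v_e}y_v+\max\{y_{u_e},y_{v_e}\}\Bigr).$$

Different edges use different places, so these minima can be attained together. Their sum is

$$\text{const}-2R\sum_vD_vy_v-2R\bigl(M-\operatorname{unc}(Y)\bigr).$$

Adding (3) proves the lemma. ∎

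These lemmas give the main result of this section.

**Theorem 1.** *The problem $1|s_f,assembly|\sum C_j$ is strongly NP-hard, even with two families, unit setup times and at most two operations per job. Unless P = NP, this case has no fully polynomial-time approximation scheme.*

*Proof.* The minimum of $|Y|+2\operatorname{unc}(Y)$ is the size $\operatorname{vc}(G)$ of a smallest vertex cover, because adding an endpoint of an uncovered edge to $Y$ decreases the expression. By Lemmas 1–4,

$$C^{\mathrm{Opt}}=C_1+XR\cdot\operatorname{vc}(G)+E_0\qquad\text{with }0\le E_0<X.$$

Here $C_1=C_0+(2q+1)Z+X^3E_3+X^2E_2+Xc_G$, with $E_3$ and $E_2$ taken from any sorted arrangement, so $C_1$ is computable in polynomial time. Thus $\operatorname{vc}(G)\le k$ if and only if $C^{\mathrm{Opt}}<C_1+XR(k+1)$.

All numbers in the instance, and the optimum, are polynomially bounded integers. Both statements follow. ∎

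## 5 The Bounded Horizon Problem

We return to identical machines, weights and release dates. The scheme is based on an auxiliary problem in which only a finite period is planned and jobs may be left out at a penalty.

The *bounded horizon problem* has two additional inputs $0\le T'<T$. They define the nondecreasing function

$$\varphi(d)=\begin{cases}\max\{d-T',0\}&\text{if }d\le T,\\ 4T-T'&\text{if }T<d\le\infty.\end{cases}$$

For $0<\delta\le1$, a *$\delta$-solution* consists of labels $d_j\in[0,T]\cup\{\infty\}$ and a schedule of the jobs with finite labels, such that

1. every scheduled job $j$ completes by time $d_j+\delta T$, and
2. $\sum_jw(j)\varphi(d_j)\le\sum_jw(j)\varphi(C_j^\pi)$ for every schedule $\pi$ of all jobs.

### 5.1 Transforming Bounded Horizon Solutions

Following Sitters [18], we use rapidly growing horizons with a variable offset. For an integer $b\ge1$ and $\theta\in\{0,\dots,b-1\}$, let

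$$T_0=0,\qquad T_i=2^{\theta+(i-1)b}\quad(i\ge1).$$

Each of the numbers $1,2,4,\dots$ is a horizon for exactly one $\theta$. Hence, for every $C>0$,

$$\frac1b\sum_{\theta=0}^{b-1}\ \sum_{i:\,T_i<C}T_i\ \le\ \frac{2C}{b}.\tag{4}$$

**Theorem 2.** *Suppose that, on some class of instances, $\delta$-solutions can be computed in polynomial time for every fixed $\delta$. Then $P|r_j,s_f,assembly|\sum w_jC_j$ has a PTAS on this class.*

*Proof.* Let $b=\lceil7/\varepsilon\rceil$ and $\delta=2^{-b}/b$. Some optimal schedule ends by time $U=\max_jr(j)+\sum_o\bigl(p(o)+s(f(o))\bigr)$. Let $C_j^*$ be its completion times.

Fix $\theta$, and let $i^*$ be the first index with $T_{i^*-1}\ge U$. For $i=1,\dots,i^*$, compute a $\delta$-solution of the whole instance with $(T',T)=(T_{i-1},T_i)$. Denote its cost function by $\varphi_i$ and its labels by $d_j^i$. Since $\varphi_{i^*}(C_j^*)=0$ for all $j$, every label $d_j^{i^*}$ is finite.

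The $i$-th schedule ends by time $2T_i$. We start it at time $2\sum_{l<i}T_l$ and keep each job only in the first schedule that contains it. Suppose that for job $j$ this is the $i$-th one. We have $\delta T_1\le1/b$, and $\delta T_i\le T_{i-1}$ if $i\ge2$. So $j$ completes by

$$2\sum_{l<i}T_l+d_j^i+\delta T_i\ \le\ \frac1b+3\sum_{l<i}T_l+d_j^i\ \le\ \frac1b+\sum_{l=1}^{i^*}\varphi_l(d_j^l).$$

The last step uses $\sum_{l<i}\varphi_l(\infty)=3\sum_{l<i}T_l+T_{i-1}$ and $\varphi_i(d_j^i)\ge d_j^i-T_{i-1}$. The same telescoping gives

$$\sum_{l=1}^{i^*}\varphi_l(C_j^*)=C_j^*+3\sum_{l:\,T_l<C_j^*}T_l.$$

By the second property of $\delta$-solutions, the combined schedule costs at most

$$\sum_jw(j)\Bigl(\frac1b+C_j^*+3\sum_{l:\,T_l<C_j^*}T_l\Bigr).$$

By (4) and $C_j^*\ge1$, the average of this bound over $\theta$ is at most $(1+7/b)C^{\mathrm{Opt}}$. We try every $\theta$ and return the best schedule. Since $i^*=O(1+\log U)$, the running time is polynomial. ∎

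## 6 Approximations for a Constant Number of Families and Bounded Treewidth

We now compute $\delta$-solutions when the incidence graph has bounded treewidth. We describe schedules by a constant number of container types. Operations then interact only through the label of their job, a constant number of totals for their family, and a constant number of global totals.

### 6.1 An Integer Program

Scale time so that $T=1$, and put

$$L=\lceil20/\delta\rceil,\qquad\Delta=1/L,\qquad\alpha=\Delta^2,\qquad\beta=\Delta^4,\qquad\eta=\Delta^6,\qquad\lambda=\eta/N.$$

Replace every processing time and setup time $t$ by $(\lfloor t/\lambda\rfloor+1)\lambda$. In this section, $p$ and $s$ denote these rounded values, which are positive. A schedule for the rounded values also serves for the original ones.

The *grid* consists of the multiples of $\eta$ in $[0,2]$. A *container* $c$ is an interval between two grid points, of length $|c|$, together with one of three kinds.

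- A *seat* is meant for a single operation. It *admits* $o$ if $p(o)\le|c|$.
- A *run* has $|c|\ge\beta$ and is meant for small operations within one batch. It admits $o$ if $p(o)\le\beta$.
- A *pool* has $|c|\ge3\alpha$ and is meant for entire short batches. It admits $o$ if $s(f(o))+p(o)\le\alpha$.

An operation $o\in j$ *fits* $c$ if $c$ admits it and starts no earlier than $r(j)$.

A *shape* $S$ describes a long batch. It consists of a grid point $u$ and a nonempty set of non-overlapping seats and runs after $u$. It occupies the interval from $u$ to the end of its last container. It *suits* family $f$ if its first container starts no earlier than $u+s(f)$. The numbers of containers and shapes depend only on $\delta$.

The program has the following variables:

- $z_{j,d}\in\{0,1\}$ says that $j$ has label $d$, where $d$ is $\infty$ or a grid point in $[0,1]$;
- $x_{o,c}\in\{0,1\}$ says that $o$ goes into a copy of $c$, and exists only if $o$ fits $c$;
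- $y_{f,S}\in\{0,\dots,N\}$ counts the batches of $f$ with shape $S$, and exists only if $S$ suits $f$;
- $y_c\in\{0,\dots,N\}$ counts the copies of pool $c$;
- $n_{f,c}\in\{0,\dots,N\}$ counts the batches of $f$ in copies of pool $c$, and exists only if $s(f)\le\alpha$.

Variables that do not exist are read as zero. We abbreviate

$$P_{f,c}=\sum_{o:\,f(o)=f}p(o)x_{o,c},\qquad Y_{f,c}=\sum_{S\ni c}y_{f,S}.$$

The program minimizes $\sum_{j,d}w(j)\varphi(d)z_{j,d}$ subject to

$$\begin{aligned}
&\textstyle\sum_dz_{j,d}=1&&\text{for all }j,&&\text{(P1)}\\
&\textstyle\sum_cx_{o,c}=1-z_{j,\infty}&&\text{for all }j\text{ and }o\in j,&&\text{(P2)}\\
&\textstyle x_{o,c}\le\sum_{d:\ c\text{ ends by }d+\delta}z_{j,d}&&\text{for all }j,\ o\in j\text{ and }c,&&\text{(P3)}\\
&\textstyle\sum_{o:\,f(o)=f}x_{o,c}\le Y_{f,c}&&\text{for all }f\text{ and seats }c,&&\text{(P4)}\\
&P_{f,c}\le(|c|-\beta)Y_{f,c}&&\text{for all }f\text{ and runs }c,&&\text{(P5)}\\
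&P_{f,c}\le\alpha\,n_{f,c}&&\text{for all }f\text{ and pools }c,&&\text{(P6)}\\
&\textstyle\sum_f\bigl(s(f)n_{f,c}+P_{f,c}\bigr)\le(|c|-3\alpha)y_c&&\text{for all pools }c,&&\text{(P7)}\\
&\textstyle\sum_f\sum_{S\text{ covers }I}y_{f,S}+\sum_{\text{pool }c\text{ covers }I}y_c\le m&&\text{for all grid cells }I.&&\text{(P8)}
\end{aligned}$$

**Lemma 5.** *From a feasible solution with labels $d_j$, one can construct in polynomial time a schedule of the jobs with finite labels that completes each of them by $d_j+\delta$.*

*Proof.* By (P8), at most $m$ of the chosen shapes and pools cover any cell. Greedy interval coloring places them on $m$ machines without overlap. Each shape begins with the setup of its family, for which it has room.

We use the following packing rule. Items of positive size at most $\gamma$ and total size at most $n\kappa$ can be divided into $n$ groups of size at most $\kappa+\gamma$. To do so, fill one group after another, closing a group as soon as its size reaches $\kappa$.

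By (P4), each operation assigned to a seat can have its own copy of that seat in a batch of its family. By (P5) and the rule with $\gamma=\beta$, the operations of $f$ assigned to a run can be packed into the copies of that run in batches of $f$.

Now let $c$ be a pool. By (P6) and the rule with $\kappa=\gamma=\alpha$, the operations of $f$ assigned to $c$ form at most $n_{f,c}$ nonempty groups of length at most $2\alpha$. With a setup, each group becomes a batch of length at most $3\alpha$. By (P7) and the rule with $\gamma=3\alpha$, these batches, over all families, can be packed into the $y_c$ copies of $c$.

Finally, discard empty batches. By (P2), exactly the jobs with finite labels are scheduled. Every operation runs inside a container that it fits, so release dates are respected. The completion times follow from (P3). ∎

**Lemma 6.** *For every schedule $\pi$ of the original instance, the program has a solution of value at most $\sum_jw(j)\varphi(C_j^\pi)$.*

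*Proof.* Give the label $\infty$ to the jobs with $C_j^\pi>1$ and delete them from $\pi$. For every other job, let $d_j$ be $C_j^\pi$ rounded down to the grid. These labels have the required cost. To define the other variables, we modify the schedule of each machine in five steps. Release dates are ignored until the last step.

*Step 1: rounding.* Lengthen all operations and setups to their rounded values, delaying whatever follows. The total delay is at most $2N\lambda\le\Delta$, so the schedule ends by $1+\Delta$.

Call a batch *short* if the time from the start of its setup to the end of its last operation is at most $\alpha$, and *long* otherwise. Call an operation of a long batch *small* if its length is at most $\beta$, and *large* otherwise. Divide $[0,1+\Delta)$ into $L+1$ half-open *slots* of length $\Delta$.

*Step 2: runs and seats.* For each long batch and each slot, consider the small operations of the batch that start in the slot, if there are any. The interval from the start of the first to the end of the last has length at most $2\Delta$. It contains only whole operations of this batch and idle time. Permute its contents so that the small operations are contiguous, and let them form a run. The intervals being permuted do not overlap, so each operation moves by at most $2\Delta$. Each large operation forms a seat.

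*Step 3: pools.* For each slot, do the same with the short batches that start in it, moving every batch as a rigid whole. The interval being permuted again has length at most $2\Delta$ and contains only whole batches and idle time. The short batches, now contiguous, form a pool. Each operation moves by at most another $2\Delta$.

Every run and pool now has length at most $2\Delta$. The machine has at most $L+1$ pools, $2L^2$ long batches and $2L^4$ seats. Two consecutive runs differ in their batch or in the slot that defined them, so there are at most $2L^2+L+1\le4L^2$ runs.

*Step 4: padding.* Lengthen every pool by $3\alpha$ and every run by $\beta$, delaying whatever follows. Then scan the starting points of long batches and the endpoints of containers from left to right. Move each to the grid by inserting less than $\eta$ time before it. No container becomes shorter. There are at most $5L^4$ such points, so the total time inserted is at most

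$$3\alpha(L+1)+4L^2\beta+5L^4\eta=3\Delta+12\Delta^2\le4\Delta.$$

*Step 5: release dates.* Delay the whole schedule by $6\Delta$, which is a multiple of $\eta$.

Suppose that $o\in j$ originally ran during $[t,t']$. After Step 3 it runs within $[t-4\Delta,t'+5\Delta]$, so its container lies within $[t-6\Delta,t'+7\Delta]$. After Step 5 the container lies within $[t,t'+17\Delta]$. It thus starts no earlier than $r(j)$ and ends by

$$C_j^\pi+17\Delta\le d_j+18\Delta\le d_j+\delta\le2.$$

Hence every operation fits its container, and every long batch has a shape that suits its family.

Set the variables to the corresponding assignments and counts. The counts are at most $N$, since no batch or pool is empty. Constraints (P1)–(P4) hold by construction. Constraints (P5) and (P7) hold because of the padding. Constraint (P6) holds because a short batch contains at most $\alpha$ processing time. Constraint (P8) holds because the shapes and pools on one machine do not overlap. ∎

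### 6.2 Solving the Program

**Lemma 7.** *For fixed $\delta$ and $\omega$, the program can be solved optimally in polynomial time if the incidence graph has treewidth at most $\omega$.*

*Proof.* Compute a tree decomposition of width at most $\omega$, which takes polynomial time [5]. Give each variable and constraint an owner:

- job $j$ owns the variables $z_{j,d}$ and its constraint (P1);
- operation $o$ owns the variables $x_{o,c}$ and its constraints (P2) and (P3);
- family $f$ owns the variables $y_{f,S}$ and $n_{f,c}$ and its constraints (P4)–(P6).

The variables $y_c$ and the constraints (P7) and (P8) are *global*. Each owner has constantly many objects, and there are constantly many global ones.

For each operation $o\in j$, attach a leaf bag $\{o,j,f(o)\}$ to a bag containing $j$ and $f(o)$. Replace every member of a bag by the objects it owns, and add the global objects to all bags. The bags have constant size, and those containing any given object form a subtree. Whenever a variable occurs in a constraint, some bag contains both. Charge this term of the constraint to one such bag. Charge each term of the objective to one bag containing its variable. Root the tree, and make it binary by duplicating bags.

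A *state* at a node specifies the values of the variables in its bag. For each constraint in the bag, it also specifies the sum of the terms charged to the node's subtree. Measured in units of $\lambda$, all lengths occurring in constraints are integers of size $O(N)$. All variables are at most $N$. So there are polynomially many states per node.

Working upwards, compute for each state the least cost charged to the subtree. For this, enumerate the values of the node's variables and the states of its children, require agreement on shared variables, and add the partial sums and the node's own terms. Check each constraint at the highest bag containing it, where all its terms have been added. The cheapest valid state at the root yields an optimal solution. The weights enter only the stored costs, so they may be encoded in binary. ∎

By Lemmas 5 and 6, an optimal solution of the program gives a $\delta$-solution. Lemma 7 and Theorem 2 now yield the following.

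**Theorem 3.** *For every fixed $\omega$, the problem $P|r_j,s_f,assembly|\sum w_jC_j$ has a PTAS on instances whose incidence graph has treewidth at most $\omega$. In particular, it has a PTAS for every constant number of families.*

## 7 Arbitrary Number of Families with an Excluded Minor

To go beyond bounded treewidth, we set aside a cheap part of the instance and schedule it with low priority. We cannot set aside a family, because postponing a single family may delay every job. The part set aside must therefore consist of jobs only.

### 7.1 Setting Jobs Aside

A *layering* of a graph is a map $\ell$ from its vertices to $\mathbb Z$ whose values on adjacent vertices differ by at most one. Given a nondecreasing sequence $r_1,r_2,\dots$ of positive integers, the *Baker game* is played as follows. In round $i$, the first player either deletes a vertex or names a layering of the current graph. In the latter case, the second player chooses at most $r_i$ consecutive integers, and only the vertices in those layers are kept. The first player wins when the graph is empty.

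We use the following theorem of Dvořák [8].

> For every fixed graph $H$ and sequence $r_1,r_2,\dots$, there are a constant $t$ and a polynomial-time strategy with which the first player wins within $t$ rounds on every $H$-minor-free graph.

**Lemma 8.** *For every graph $H$ and integer $k\ge2$, there are constants $c$ and $t$ with the following property. Given an instance with an $H$-minor-free incidence graph, one can compute in polynomial time a list of $c$ sets of jobs such that*

1. *each job belongs to at most $c/k$ sets of the list, and*
2. *removing any one of the sets leaves an incidence graph of treewidth at most $t$.*

*Proof.* Let $r_i=2^{i+1}k$, and take $t$ and the strategy from Dvořák's theorem. The list has one set $Q$ for each vector $(a_1,\dots,a_t)$ of integers with $0\le a_i<r_i$.

To construct $Q$, follow the strategy. When it names a layering $\ell$ in round $i$, add to $Q$ all jobs $j$ of the current graph with

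$$\ell(j)\equiv a_i\quad\text{or}\quad\ell(j)\equiv a_i+1\pmod{r_i}.$$

Then continue the game separately for each interval $\{a_i+zr_i+1,\dots,a_i+(z+1)r_i\}$, $z\in\mathbb Z$, that contains the layer of some vertex. Jobs added to $Q$ remain in the game.

The graphs present in any one round are vertex-disjoint, so the construction takes polynomial time. The graphs and layerings of round $i$ depend only on $a_1,\dots,a_{i-1}$. A given job is therefore added in round $i$ for at most a fraction $2/r_i$ of the vectors. Since $\sum_i2/r_i\le1/k$, the first property holds.

For the second, consider a graph $G'$ that arises with at most $z$ rounds left. We show by induction on $z$ that $G'-Q$ has a tree decomposition with bags of size at most $z$. This is clear if $G'$ is empty. If the strategy deletes a vertex, apply the induction hypothesis and add that vertex to all bags, unless it lies in $Q$.

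If the strategy names a layering in round $i$, an edge between two different intervals joins layers congruent to $a_i$ and $a_i+1$. One endpoint of this edge is a job, and that job lies in $Q$. So $G'-Q$ is the disjoint union of the graphs obtained by removing $Q$ from the branches, and the induction hypothesis applies to each of them. ∎

### 7.2 Approximation Algorithm

The horizons of Section 5 also let us merge several schedules while leaving one of them almost undisturbed.

**Lemma 9.** *Let $\pi_0,\dots,\pi_c$ be schedules of disjoint sets of jobs, and let $b\ge1$ be a fixed integer. One can compute in polynomial time a schedule of all these jobs with cost at most*

$$\Bigl(1+\frac{2(c+1)}b\Bigr)C^{\pi_0}+(c+1)2^{b+1}\sum_{l=1}^cC^{\pi_l}.$$

*Proof.* Fix $\theta$. Phase $i=1,2,\dots$ consists of $c+1$ periods of length $T_i$, one for each of $\pi_0,\dots,\pi_c$ in this order. In the period of $\pi_l$, run $\pi_l$ restricted to the jobs that it completes in $(T_{i-1},T_i]$.

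A job with completion time $C\in(T_{i-1},T_i]$ in $\pi_0$ now completes by

$$C+(c+1)\sum_{h:\,T_h<C}T_h.$$

A job with such a completion time in another schedule now completes by

$$(c+1)\sum_{h\le i}T_h\le2(c+1)T_i\le(c+1)2^{b+1}C,$$

where we use $C\ge1$ if $i=1$. By (4), the best choice of $\theta$ gives the claimed bound. ∎

**Theorem 4.** *For every fixed graph $H$, the problem $P|r_j,s_f,assembly|\sum w_jC_j$ has a PTAS on instances whose incidence graph is $H$-minor-free. The numbers of machines and families are part of the input.*

*Proof.* Let $0<\varepsilon\le1$. First apply Lemma 8 with $k=2$. The length $c$ of the resulting list depends only on $H$, and every job is missing from some set of the list. Assign each job to the first such set. This partitions the jobs into sets $\mathcal J_1,\dots,\mathcal J_c$, each of which forms an instance of bounded treewidth.

Now put

$$b=\lceil2(c+1)/\varepsilon\rceil,\qquad\Gamma=(c+1)2^{b+1},\qquad k=\lceil\Gamma/\varepsilon\rceil,$$

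and apply Lemma 8 again with this $k$. For each set $Q$ in the second list, the job sets

$$\mathcal J\setminus Q,\quad Q\cap\mathcal J_1,\quad\dots,\quad Q\cap\mathcal J_c$$

form instances whose treewidth is bounded in terms of $H$ and $\varepsilon$. Compute $(1+\varepsilon)$-approximate schedules $\pi_0,\dots,\pi_c$ for them by Theorem 3, and merge these by Lemma 9. Return the best result over all $Q$.

Let $C_j^*$ be the completion times in an optimal schedule. By averaging, some $Q$ satisfies $\sum_{j\in Q}w(j)C_j^*\le C^{\mathrm{Opt}}/k$. For this $Q$, restricting the optimal schedule to each of the job sets shows that

$$C^{\pi_0}\le(1+\varepsilon)C^{\mathrm{Opt}},\qquad\sum_{l=1}^cC^{\pi_l}\le\frac{1+\varepsilon}kC^{\mathrm{Opt}}.$$

The merged schedule therefore costs at most

$$(1+\varepsilon)\Bigl(1+\varepsilon+\frac\Gamma k\Bigr)C^{\mathrm{Opt}}\le(1+5\varepsilon)C^{\mathrm{Opt}}.$$

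Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

Assuming the variant of the Unique Games Conjecture from [4] and P ≠ NP, the unrestricted single-machine problem has no polynomial-time $(2-\varepsilon)$-approximation for any $\varepsilon>0$ [15]. Every minor-closed class other than the class of all graphs excludes some minor. We obtain a classification.

**Corollary 1.** *Let $\mathcal G$ be a minor-closed class of graphs. Under these two assumptions, order scheduling with setup times on instances with incidence graph in $\mathcal G$ has a PTAS if and only if $\mathcal G$ is not the class of all graphs. This holds for one machine and for identical machines, with or without release dates.*

## 8 Future Work

The exponent in the running time of our scheme grows very quickly with $1/\varepsilon$, so the scheme is not a practical substitute for the algorithm of [15]. For constant $K$, one would like a running time of the form $g(K,\varepsilon)$ times a fixed polynomial. We also do not determine the best factor for unrestricted incidence graphs on identical machines. In particular, it is open whether having many machines raises the lower bound above $2$.
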